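\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\defterm}[1]{\textbf{#1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}

\title{Realizability of Expected Motif Counts by Exchangeable Graph Models is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a graph model to motif counts raises the question of whether any model has those counts as its expected values. This note proves that the question is undecidable for exchangeable mixture models and for single graphons, even when the motif size is fixed and every motif of that size has a prescribed rational frequency. For unlabelled graphs, motifs with 15 nodes suffice. For node-labelled graphs the threshold is exact: the problem is decidable for two nodes, and undecidable for three nodes and a fixed label set.
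\end{abstract}

\section{Introduction and Problem Definition}

Our graphs are simple and undirected, with node labels from a finite set $\Lambda$. Unlabelled graphs are the case $|\Lambda|=1$. A \defterm{motif} of arity $k$ is a graph $\mu$ on $[k]=\{1,\ldots,k\}$. A tuple $(v_1,\ldots,v_k)$ of nodes \defterm{matches} $\mu$ if each $v_i$ has the label of $i$, and $v_i,v_j$ are linked exactly when $i,j$ are. The \defterm{motif count} $\phi_\mu(G)$ is the number of matching tuples of distinct nodes in $G$. If $G$ has $N$ nodes, dividing the counts by $(N)_k=N!/(N-k)!$ gives its \defterm{frequency vector}.

For an exchangeable mixture model (Section~\ref{sec:models}) we have
\[
E[\phi_\mu]=(N)_k\,P(\mu),
\]
where $P(\mu)$ is the probability that the first $k$ nodes match $\mu$. The vector $P$, indexed by all motifs of arity $k$, does not depend on $N$. We call it the \defterm{$k$-profile} of the model.

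{\em The problem is to decide whether a given rational vector is the $k$-profile of some model.} For exchangeable binary sequences, the analogous question is the truncated Hausdorff moment problem, which is decidable. We show that for graphs it is equivalent to the complement of the halting problem. Our problem is the inverse of that of \citet{schulte}, who observes that conditionally independent links turn an expected motif count into a sum of products, evaluated on one weighted graph. Our argument has three steps.

\begin{enumerate}
\item Products of expected degrees are expected counts of three-node stars. A linear equation in the 3-profile can therefore force a model to contain an infinite computation.
\item The motif counts of the computation are infinite sums that we cannot evaluate exactly. However, the counts of connected motifs lie in a subspace with a rational basis. We can add scaled pieces of other computations so that the totals become a fixed rational vector.
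\item What remains is a polynomial in one number $\theta$ that encodes the input. This gives a fixed curve whose point at $\theta$ is a profile exactly when the computation does not halt.
\end{enumerate}

The question of which profiles are possible arises in several fields. \citet{els} studied the set of limiting subgraph densities. \citet{lrs} seek a characterization of the $k$-node marginals of infinite exchangeable graphs and give a partial solution. \citet{kuzelka} raise the realizability question for relational marginals. \citet{js} prove that realizability in all population sizes is equivalent to having a latent variable representation. We settle the algorithmic form of the question: no characterization can yield a test.

The closest earlier result is the theorem of \citet{hn} that linear inequalities between subgraph densities are undecidable. \citet{chen} recently proved undecidability for monomial inequalities in four fixed densities, and \citet{liliu} for the optimality of a fixed hypergraph construction. In these reductions a halting computation produces a finite counterexample. In ours it must exclude every model. Tilings were used by \citet{csoka} to prove undecidability for sparse graph limits with a given list of allowed neighbourhoods. None of these reductions has to supply the exact frequency of every motif, in a dimension independent of the input; Step 2 is what makes this possible. A membership result in fixed dimension is known for quantum correlations~\cite{fms}.

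We borrow several devices. Forcing by squared identities, and identifying node classes through root nodes, are standard for finitely forcible graphons~\cite{ls,gkv}. \citet{ckm} store an infinite sequence in a single density. Obtaining an open set of densities from scaled disjoint unions goes back to~\cite{els}.

\section{Mixture Models and Their Profiles}\label{sec:models}

A \defterm{graphon model} $W$ consists of a standard probability space $(X,\nu)$, a measurable labelling $\ell:X\to\Lambda$, and a symmetric measurable function $R:X^2\to[0,1]$. Each node $i$ independently draws a latent value $x_i\sim\nu$ and receives the label $\ell(x_i)$. Given these values, the pairs $i<j$ are linked independently with probabilities $R(x_i,x_j)$. If $\mu$ has labels $\ell_i$ and adjacency matrix $(M_{ij})$, then
\begin{equation}\label{eq:product}
P^W(\mu)=\int\prod_{i}\mathbf 1[\ell(x_i)=\ell_i]\prod_{i<j}R(x_i,x_j)^{M_{ij}}\bigl(1-R(x_i,x_j)\bigr)^{1-M_{ij}}\,d\nu^k .
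\end{equation}
The integrand is the product formula of~\cite{schulte}. We use distinct nodes and one factor per unordered pair, so that the link variables are independent.

A \defterm{mixture model} first draws $W$ at random and then generates a graph from $W$. By the Aldous--Hoover theorem, every exchangeable distribution on infinite graphs arises in this way~\cite{dj}. Let $\D_k$ be the set of $k$-profiles of graphon models, and $\M_k$ the set for mixture models. The mean of a bounded random vector lies in the convex hull of its range, so $\M_k$ is the convex hull of $\D_k$.

A vector is \defterm{$N$-extendable} if it is a convex combination of frequency vectors of $N$-node graphs. We use two parts of \cite[Theorem 1]{js}, valid for $k\ge2$.
\begin{description}
\item[(R1)] $P\in\M_k$ if and only if $P$ is $N$-extendable for every $N\ge k$.
\item[(R2)] $P\in\D_k$ if and only if there are $N$-node graphs $G_N$ whose frequency vectors converge to $P$.
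\end{description}

\section{Motifs in Weighted Graphs}

A \defterm{weighted graph} $H$ is a countable graph with node weights $\omega_v\ge0$ that have a finite sum. For a motif of arity $j$, its \defterm{weighted count} is
\[
\psi_\mu(H)=\sum_{(v_1,\ldots,v_j)\text{ matches }\mu}\omega_{v_1}\cdots\omega_{v_j}.
\]
Here nodes may repeat, and no node is linked to itself. If the total weight is 1, then $H$ is a graphon model whose latent values are its nodes. By Equation~\eqref{eq:product}, its profile consists of its weighted counts. Table~\ref{tab:example} gives an example.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
node & link & non-link & path centred at node 1 & triangle\\
\midrule
$a+b$ & $2ab$ & $a^2+b^2$ & $ab(a+b)$ & $0$\\
\bottomrule
\end{tabular}
\caption{Weighted counts for two linked unlabelled nodes of weights $a$ and $b$.}\label{tab:example}
\end{table}

Write $tH$ for $H$ with all weights multiplied by $t$. We need three standard properties~\cite{lovasz}.
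\begin{description}
\item[(W1)] $\psi_\mu(tH)=t^j\psi_\mu(H)$ if $\mu$ has arity $j$.
\item[(W2)] If $\mu$ is connected, $\psi_\mu$ is additive over disjoint unions.
\item[(W3)] If $\mu$ has arity $k$, then $\psi_\mu$ is a fixed integer polynomial in the counts of connected motifs. In each monomial the arities sum to $k$.
\end{description}
The first two are immediate. For the third, inclusion--exclusion expresses $\psi_\mu$ through counts that impose only labels and links. Such a count factors over connected components. The factor for a component is the sum of $\psi_{\mu'}$ over its supergraphs $\mu'$ on the same nodes, all of which are connected.

\section{Undecidability for Mixture Models}

Fix the universal Turing machine of \citet{rogozhin} with 4 states and 6 tape symbols. An \defterm{input} $w$ is a finite configuration, including the state and head position, on an otherwise blank tape. The machine halts when no instruction applies. We use only the size of the machine and the fact that its set of halting inputs is many-one complete among the recursively enumerable (r.e.) sets.

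\begin{proposition}\label{prop:main}
Let $|\Lambda|=281$ and $k\ge3$. There are a vector $\gamma(\theta)$ of rational polynomials of degree at most $k$, and a computable map $w\mapsto\theta_w\in\mathbb Q$, with the following properties.
\begin{enumerate}
\item If the machine does not halt on $w$, then $\gamma(\theta_w)\in\D_k$.
\item If the machine halts on $w$, then $\gamma(\theta_w)\notin\M_k$.
\end{enumerate}
\end{proposition}

For $k=3$, realizability is thus undecidable along a single curve of degree at most three. The proof shows that the coefficients of $\gamma$ exist without listing them. They are finitely many rationals independent of $w$, so $w\mapsto\gamma(\theta_w)$ is computable. The next proposition gives matching upper bounds.

\begin{proposition}\label{prop:upper}
For every $\Lambda$ and $k\ge2$, the rational vectors outside $\M_k$ form an r.e.\ set, as do those outside $\D_k$. For $k=2$, both membership problems are decidable.
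\end{proposition}

Both problems are therefore co-r.e.-complete in the setting of Proposition~\ref{prop:main}, and three is the least arity at which they can be undecidable.

\paragraph{Population View} Whether a rational $P$ is $N$-extendable is a finite linear program. By (R1), every $P\notin\M_k$ fails this test for some $N$. Proposition~\ref{prop:main} implies that no computable function of $P$ bounds the first such $N$. The difficulty persists if $P$ is promised to be an exchangeable distribution on $k$-node graphs, since that promise can be checked.

\paragraph{Learning View} Moment matching minimizes a distance between target and expected statistics~\cite{zahirnia}. Consider any family of models such that the closure of its profiles lies between $\D_k$ and $\M_k$. Stochastic block models with any number of blocks are an example. By Proposition~\ref{prop:main}, the rational targets for which the infimum of the distance is zero do not form an r.e.\ set. Hence no sound system of finite, checkable certificates covers them all.

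\section{Labelled vs.\ Unlabelled Graphs}

The labels of Proposition~\ref{prop:main} can be expressed by nine unary predicates, so the result applies to relational data with a fixed signature. The problem of~\cite{els,lrs} concerns unlabelled graphs. We can remove the labels at the cost of twelve more nodes in each motif. The label of a node is then read from its links to twelve root nodes.

\begin{proposition}\label{prop:plain}
The conclusion of Proposition~\ref{prop:main} holds for unlabelled graphs and every $k\ge15$. Membership of rational vectors in $\M_k$, and in $\D_k$, is therefore co-r.e.-complete for each such $k$.
\end{proposition}

The consequences for population sizes and moment matching carry over.

\section{Conclusion}

The product formula makes it easy to pass from a model to its expected motif counts. We showed that no algorithm can tell whether this step can be reversed for given counts, even with a fixed motif size. The obstacle is exactness. An $N$-node frequency vector is within $k^2/N$ of a profile in each coordinate, so the $N$-extendable polytopes approximate $\M_k$ to any desired accuracy. Our results leave open the exact problem for unlabelled motifs of arity 3 to 14.

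\section*{Proof of Proposition~\ref{prop:main}.}

Fix $k\ge3$, and let $\mathbb N=\{0,1,\ldots\}$.

\paragraph{The computation table.}
A tape square holds one of 6 symbols, with or without the head in one of 4 states. This gives 30 possible contents. Add two markers $\star$ and $\triangleright$, and identify the resulting alphabet with $\Sigma=\{0,\ldots,31\}$, where $0$ is the blank. A \defterm{halting symbol} is a content with a head to which no instruction applies. Put $\beta=33$.

We run the machine in half-steps $0,1,2,\ldots$, a standard way to obtain a rule with two arguments. An instruction that moves right is executed only in an odd half-step, and any other instruction only in an even one. Otherwise the machine waits. Suppose two consecutive squares hold $\sigma,\tau$. In an even half-step the new content of the left square is a function $f_0(\sigma,\tau)$. In an odd half-step the new content of the right square is a function $f_1(\sigma,\tau)$. These functions read markers as blanks and never output a marker. On pairs with two heads, let them output a blank.

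Define the table $s_w:\mathbb N^2\to\Sigma$ as follows. The row $s_w(\cdot,0)$ consists of $\star$, then $k$ blanks, then $w$, then blanks. For $i,j\ge0$,
\begin{equation}\label{eq:table}
s_w(0,j+1)=\triangleright,\qquad s_w(i+1,j+1)=f_{j\bmod2}\bigl(s_w(i,j),s_w(i+1,j)\bigr).
\end{equation}
By induction, $s_w(i,j)$ is the content of square $i-\lceil j/2\rceil$ after $j$ half-steps, with markers read as blanks. For column 0 this holds because the head has moved left at most $\lceil j/2\rceil$ times. So the machine halts if and only if $s_w$ contains a halting symbol. Equation~\eqref{eq:table} also shows that columns $1,\ldots,k$ are blank in every row. Put
\[
\alpha_i=\sum_{n\ge i}s_w(n,0)\,\beta^{-n-1},\qquad \theta_w=\alpha_0 .
\]
These are rational numbers with $0\le\alpha_i\le\beta^{-i}$. All digits are at most $\beta-2$, so distinct sequences in $\Sigma^{\mathbb N}$ have distinct values in base $\beta$. In particular, $\theta_w$ determines $s_w$. The non-halting inputs give infinitely many values $\theta_w$, since otherwise halting would be decidable.

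\paragraph{Labels and constraints.}
A \defterm{cell} has a label $(\sigma,p)$, with a symbol $\sigma\in\Sigma$ and a \defterm{phase} $p\in\mathbb Z_8$. A \defterm{register} has a label consisting of a type in $\{0,1,2\}$ and a phase. There is one further label $\circ$. This makes $256+24+1=281$ labels. A \defterm{$\delta$-successor} of a cell of phase $p$ is a linked cell of phase $p+\delta$. We impose five conditions, each of which forbids a set of motifs of arity at most three.

\begin{description}
\item[(F1)] No cell has a halting symbol.
\item[(F2)] A 1-successor of a cell with symbol $\star$ or $\triangleright$ has symbol $\triangleright$.
\item[(F3)] Let $u$ be a cell with label $(\sigma,p)$, and let $v$ be a 2-successor of $u$ with symbol $\tau$. Every 1-successor of $v$ is linked to $u$ and has symbol $f_{p\bmod2}(\sigma,\tau)$.
\item[(F4)] A 1-successor and a 3-successor of the same cell are linked.
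\item[(F5)] If $v$ is a 1-successor or a 2-successor of $u$, then each register with the phase of $v$ is linked to both of $u,v$ or to neither.
\end{description}

In a graphon model, the expected degree of $x$ into the label $m$ is
\[
d_m(x)=\int R(x,y)\,\mathbf 1[\ell(y)=m]\,d\nu(y).
\]
For a latent value $x$ with cell label $(\sigma,p)$, we define four sums of the $d_m(x)$ over labels $m$ of phase $p+\delta$:
\begin{center}
\begin{tabular}{ll}
$g_\delta$: all cell labels, & $b_\delta$: all register labels,\\
$e_\delta$: registers of type 1 or 2, & $a_\delta$: registers of type 1.
\end{tabular}
\end{center}
Thus $0\le a_\delta\le e_\delta\le b_\delta$. Given a real parameter $\theta$, we impose the following identities at $x$.
\begin{description}
\item[(E1)] $b_0=\beta b_1=\beta b_2=\beta g_1=\beta g_2$.
\item[(E2)] $e_0=\beta e_2$ and $a_0=\sigma e_2+a_2$.
\item[(E3)] If $\sigma=\star$, then $a_0=\theta e_0$.
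\end{description}

Each identity has the form $\sum_m\kappa_md_m(x)=0$ for all $x$ with a given label $l$. Its squared error is
\begin{equation}\label{eq:square}
\int_{\ell(x)=l}\Bigl(\sum_m\kappa_md_m(x)\Bigr)^2d\nu=\sum_{m,m'}\kappa_m\kappa_{m'}\int_{\ell(x)=l}d_m(x)d_{m'}(x)\,d\nu .
\end{equation}
By Equation~\eqref{eq:product}, the last integral is the probability that nodes $1,2,3$ have labels $l,m,m'$ and that node 1 is linked to the other two. So the error is linear in the 3-profile.

Let $Q_\theta(P)$ be the sum of all errors~\eqref{eq:square} and of the probabilities of all forbidden motifs. This is a linear form in $P$ whose coefficients are polynomials in $\theta$. It is nonnegative on $\D_3$. Let $T(P)$ be the probability that node 1 is a cell with label $(\star,0)$ and node 2 is a linked register of phase 0 and type 1 or 2. This is also a linear form, and
\[
T(P^W)=\int_{\ell(x)=(\star,0)}e_0(x)\,d\nu .
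\]
We apply both forms to vectors of arity $k$ by first taking the marginal on three nodes.

\begin{lemma}\label{lem:sound}
If $P\in\M_3$ has $Q_{\theta_w}(P)=0$ and $T(P)>0$, then the machine does not halt on $w$.
\end{lemma}

\begin{proof}
Write $P$ as a convex combination of members of $\D_3$ with positive coefficients. All of them have $Q_{\theta_w}=0$, and one of them, say $P^W$, has $T>0$. Sample an infinite graph from $W$. The following hold with probability one.
\begin{itemize}
\item The graph satisfies (F1)--(F5).
\item The latent value of every cell satisfies (E1)--(E3) with $\theta=\theta_w$.
\item Some cell $v_{0,0}$ has label $(\star,0)$ and $e_0>0$.
\item For each node $v$ and label $m$, the limiting fraction of nodes that have label $m$ and are linked to $v$ equals $d_m(x_v)$.
\end{itemize}
The last statement is the strong law of large numbers, conditional on $x_v$. Fix such a graph. If $v$ is a $\delta$-successor of $u$ with $\delta\in\{1,2\}$, then (F5) gives
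\begin{equation}\label{eq:copy}
b_0(v)=b_\delta(u),\qquad e_0(v)=e_\delta(u),\qquad a_0(v)=a_\delta(u).
\end{equation}
By (E1), a cell with $b_0>0$ has both a 1-successor and a 2-successor. By (E1) and~\eqref{eq:copy}, these again have $b_0>0$. Since $b_0\ge e_0>0$ at $v_{0,0}$, we can choose $v_{i+1,0}$ to be a 2-successor of $v_{i,0}$, and $v_{i,j+1}$ to be a 1-successor of $v_{i,j}$, for all $i,j$. The cell $v_{i,j}$ has phase $2i+j$. Denote its symbol by $s(i,j)$.

We claim that $v_{i,j}$ is linked to $v_{i+1,j}$ for all $i,j$. This holds for $j=0$. If it holds for $j$, then (F3) links $v_{i,j}$ to $v_{i+1,j+1}$, and (F4) links $v_{i,j+1}$ to $v_{i+1,j+1}$. The claim follows. By (F2) and (F3), the array $s$ satisfies the recursion~\eqref{eq:table}.

It remains to identify row 0. Put $e=e_0(v_{0,0})>0$. From (E2) and~\eqref{eq:copy} we get $e_0(v_{n,0})=e\beta^{-n}$. Using (E3) as well,
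\[
\theta_we=a_0(v_{0,0})=e\sum_{i<n}s(i,0)\beta^{-i-1}+a_0(v_{n,0}).
\]
The last term lies in $[0,e\beta^{-n}]$. Letting $n\to\infty$ shows that the digits $s(i,0)$ have the value $\theta_w$. Hence $s$ and $s_w$ agree in row 0, and therefore everywhere. By (F1), $s_w$ has no halting symbol.
\end{proof}

\paragraph{A weighted graph for an infinite computation.}
For a non-halting input $w$, define $H_w$ as follows. Each \defterm{site} $(i,j)\in\mathbb N^2$ has four nodes of phase $2i+j\bmod8$: a cell with symbol $s_w(i,j)$, and one register of each type. Table~\ref{tab:weights} gives their weights. The cell at $(i,j)$ is linked to
\begin{itemize}
\item the cells at $(i,j+1)$, $(i+1,j)$ and $(i+1,j+1)$, and
\item the registers at $(i,j)$, $(i,j+1)$ and $(i+1,j)$.
\end{itemize}
Every link arises in this way. The total weight is $2(33/32)^2<3$.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
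\toprule
 & cell & type 0 & type 1 & type 2\\
\midrule
$j=0$ & $\beta^{-i}$ & $0$ & $\alpha_i$ & $\beta^{-i}-\alpha_i$\\
$j\ge1$ & $\beta^{-i-j}$ & $\beta^{-i-j}$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{The node weights of $H_w$ at the site $(i,j)$.}\label{tab:weights}
\end{table}

The displacements $(0,1),(1,0),(1,1)$ change the phase by $1,2,3$, and their negatives change it by $7,6,5$. So the 1-, 2- and 3-successors of a cell are unique, and are the three cells listed above, in that order. This gives (F2)--(F4). In (F5), the registers with the phase of $v$ that are linked to either cell are exactly those at the site of $v$. Condition (F1) holds because $w$ does not halt.

At the cell $(i,j)$ we have $b_0=\beta^{-i-j}$ and $b_1=b_2=g_1=g_2=\beta^{-i-j-1}$, which gives (E1). For $j\ge1$ all terms of (E2) vanish. For $j=0$ we have $e_0=\beta^{-i}$, $e_2=\beta^{-i-1}$, $a_0=\alpha_i$ and $a_2=\alpha_{i+1}$. This gives (E2), and (E3) with $\theta=\theta_w$.

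List the sites in a fixed order of nondecreasing $i+j$. Let $H_w^n$ be $H_w$ with the first $n$ sites deleted. Conditions (F1)--(F5) pass to induced subgraphs. The identities at a cell involve only its own site and later ones, so they too hold in $H_w^n$. Put
\[
\B=\{H_w^n: w\text{ does not halt},\ n\ge1\}.
\]
No member of $\B$ contains $\star$. Each therefore satisfies all constraints for \emph{every} $\theta$. The constraints are preserved by scaling and by disjoint union. A \defterm{background} is a finite disjoint union of scaled members of $\B$, with total weight below $1/2$.

\paragraph{Absorbing the unknown counts.}
Let $\Psi_j(H)$ be the vector of weighted counts of all connected motifs of arity $j$, and let $\Psi=(\Psi_1,\ldots,\Psi_k)$.

\begin{lemma}\label{lem:absorb}
There are a rational vector $c$ and a rational $\lambda\in(0,1/6)$ such that for every $B\in\B$, some background $A$ satisfies $\Psi(\lambda B)+\Psi(A)=c$.
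\end{lemma}

\begin{proof}
Let $L_j$ be the real linear span of $\{\Psi_j(B):B\in\B\}$. We first show that $L_j$ is spanned by its rational vectors. For a non-halting $w$ and $n\ge1$, the difference
\[
\Delta_n=\Psi_j(H_w^n)-\Psi_j(H_w^{n+1})
\]
lies in $L_j$. It counts the tuples of $H_w^n$ that match a connected motif and meet the next site to be deleted. There are finitely many such tuples, because every node has finitely many neighbours. All weights are rational, so $\Delta_n$ is rational. The total weight of $H_w^n$ tends to zero, and hence
\[
\Psi_j(H_w^n)=\sum_{m\ge n}\Delta_m .
\]
The real span of the rational vectors in $L_j$ is finite-dimensional, hence closed. It contains each of these sums, so it equals $L_j$. Rational points are therefore dense in $L=L_1\times\cdots\times L_k$.

Choose $B_1,\ldots,B_r\in\B$ such that $\Psi_j(B_1),\ldots,\Psi_j(B_r)$ span $L_j$ for every $j\le k$. For $t\in(0,1/(6rk))^{r\times k}$, let $A_t$ be the disjoint union of the $rk$ graphs $t_{mn}B_m$. Its weight is below $1/2$, so it is a background. By (W1) and (W2),
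\[
\Psi_j(A_t)=\sum_{m=1}^r y_{mj}\Psi_j(B_m),\qquad\text{where } y_{mj}=\sum_{n=1}^k t_{mn}^{\,j}.
\]
The Jacobian of $t\mapsto y$ is block diagonal, with blocks $(j\,t_{mn}^{\,j-1})_{j,n}$. By the Vandermonde formula it is invertible when the entries of $t$ are distinct. The image of $t\mapsto y$ thus contains a nonempty open set. The displayed linear map from $y$ to $L$ is surjective, hence open. So the vectors $\Psi(A_t)$ cover a nonempty relatively open subset of $L$.

Choose a rational point $c$ in this subset, and $\eta>0$ such that the subset contains every point of $L$ within $\eta$ of $c$ in the maximum norm. Choose a rational $\lambda\in(0,1/6)$ with $3\lambda<\eta$. For $B\in\B$, the vector $\Psi(\lambda B)$ lies in $L$ by (W1). Its entries of arity $j$ lie between $0$ and $(3\lambda)^j<\eta$. Hence $c-\Psi(\lambda B)=\Psi(A_t)$ for some $t$.
\end{proof}

\paragraph{The curve.}
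Let $w$ be non-halting, and let $A$ be the background that Lemma~\ref{lem:absorb} provides for $H_w^1$. The disjoint union of $\lambda H_w$ and $A$ has weight below 1. Add an isolated node with label $\circ$ that brings the total to 1, and call the result $K_w$. Its profile $P_w$ belongs to $\D_k$. It satisfies all constraints, and its only cell with symbol $\star$ has weight $\lambda$ and $e_0=\lambda$. Therefore
\begin{equation}\label{eq:values}
Q_{\theta_w}(P_w)=0,\qquad T(P_w)=\lambda^2 .
\end{equation}

Before the isolated node is added, the vector of connected counts is
\[
\Psi(\lambda H_w)+\Psi(A)=c+\bigl[\Psi(\lambda H_w)-\Psi(\lambda H_w^1)\bigr].
\]
The bracket counts connected tuples of length at most $k$ that meet the site $(0,0)$. A link changes each coordinate by at most 1, so these tuples stay in $\{0,\ldots,k-1\}^2$. In that region the links and labels do not depend on $w$. The weights are fixed rational affine functions of $\theta_w$, because $\alpha_0=\theta_w$ and $\alpha_i=\theta_w-\star/\beta$ for $1\le i\le k$. Each connected count of arity $j$ is therefore a fixed rational polynomial in $\theta_w$ of degree at most $j$.

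The isolated node affects only one connected count, that of the single node $\circ$. This count is 1 minus the sum of the other counts of arity one. By (W3), there is a vector $\gamma$ of rational polynomials of degree at most $k$ such that $P_w=\gamma(\theta_w)$ for all non-halting $w$. This proves part 1.

By Equation~\eqref{eq:values}, the polynomials $Q_\theta(\gamma(\theta))$ and $T(\gamma(\theta))-\lambda^2$ have infinitely many roots, so they vanish identically. Now let $w$ be any input with $\gamma(\theta_w)\in\M_k$. The marginal on three nodes satisfies the hypotheses of Lemma~\ref{lem:sound}, so $w$ does not halt. This proves part 2. \qed

\section*{Proof of Proposition~\ref{prop:upper}.}

\begin{proof}
For $\M_k$, search for an $N$ such that $P$ is not $N$-extendable, and apply (R1).

For $\D_k$, let $m$ be the number of motifs of arity $k$. We claim that $P\in\D_k$ if and only if, for each $N\ge k$, some $N$-node frequency vector is within squared Euclidean distance $mk^2/N$ of $P$. Sufficiency follows from (R2). For necessity, sample $N$ nodes from a graphon model with profile $P$. The frequency of $\mu$ has mean $P(\mu)$. Disjoint tuples match independently, and two uniformly chosen tuples intersect with probability at most $k^2/N$. So each frequency has variance at most $k^2/N$, which proves the claim. The condition is decidable for each $N$, so we can search for an $N$ at which it fails.

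The set $\D_2$ consists of the vectors that give labels $l,l'$ the probability $\pi_l\pi_{l'}r_{ll'}$ with a link, and $\pi_l\pi_{l'}(1-r_{ll'})$ without one. Here $\pi$ ranges over distributions on $\Lambda$, and $r$ over symmetric matrices with entries in $[0,1]$. By Carath\'eodory's theorem, each point of $\M_2$ is a convex combination of at most $2|\Lambda|^2+1$ such vectors. Both membership questions are thus first-order sentences about the real field, and these are decidable~\cite{tarski}.
\end{proof}

\section*{Proof of Proposition~\ref{prop:plain}.}

\begin{proof}
Fix $k\ge15$, and take $\Lambda,\gamma,\theta_w,\lambda$ and $K_w$ from the proof of Proposition~\ref{prop:main} for this $k$. Each $K_w$ has a proper 3-colouring. Indeed, in $H_w$ we can give the cell at $(i,j)$ the colour $i+j$, and the registers there the colour $i+j+1$, modulo 3. The same colouring works for every member of $\B$.

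Take the tree on $[12]$ formed by three paths of lengths 1, 2 and 8 with a common endpoint, and let $\rho$ be its complement. The tree has maximum degree 3, no triangle, and no nontrivial automorphism. So $\rho$ has minimum degree 8, no independent set of size 3, and no nontrivial automorphism. There are $1+12+66+220=299$ subsets of $[12]$ with at most three elements. Assign distinct such subsets $S_l$ to the 281 labels $l$.

\emph{Encoding.} Halve the weights of $K_w$ and add \defterm{roots} $r_1,\ldots,r_{12}$, each of weight $1/24$, linked according to $\rho$. Link each old node with label $l$ to the roots $r_i$ with $i\in S_l$. Erase the labels, and call the result $\widehat K_w$.

To sample from $\widehat K_w$, we can sample from $K_w$, replace each node independently with probability $1/2$ by a uniformly chosen root, and insert the links prescribed by $\rho$ and the sets $S_l$. This procedure defines a rational linear map $\Enc$, independent of $w$, that takes the $k$-profile of $K_w$ to that of $\widehat K_w$. Put $\widehat\gamma=\Enc\circ\gamma$. Its entries are rational polynomials of degree at most $k$, and $\widehat\gamma(\theta_w)\in\D_k$ for every non-halting $w$.

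\emph{The only tuple of $\widehat K_w$ that matches $\rho$ is $(r_1,\ldots,r_{12})$.} The entries of a matching tuple are distinct, since swapping two positions with equal entries would be an automorphism of $\rho$. Suppose some entry $v$ is not a root. Its non-root neighbours in the tuple lie in two colour classes. Each class contains at most two entries, because $\rho$ has no independent triple. Also, $v$ is linked to at most three roots. So $v$ has at most seven neighbours in the tuple, whereas $\rho$ has minimum degree 8. Hence all entries are roots. Their order defines an automorphism of $\rho$, which must be the identity.

\emph{Decoding.} Consider an unlabelled graph whose first twelve nodes match $\rho$. Give a later node the label $l$ if its set of neighbours in $[12]$ is $S_l$, and the label $\circ$ if there is no such $l$. For an unlabelled $k$-profile $P$ and a labelled motif $\mu$ of arity three, let $\Dec(P)(\mu)$ be the probability that nodes $1,\ldots,12$ match $\rho$ and that nodes $13,14,15$, labelled in this way, match $\mu$. This is a sum of coordinates of $P$, so $\Dec$ extends to a linear map.

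Suppose $P$ is the profile of a mixture model. Condition on the graphon, on the first twelve latent values, and on the event that the first twelve nodes match $\rho$. For each later node, take the pair consisting of its latent value and its set of neighbours in $[12]$. These pairs are independent and identically distributed. They determine the labels, and given them the links among the later nodes are independent. The later nodes thus follow a labelled graphon model. Averaging shows that $\Dec(P)$ is a nonnegative multiple of a member of the labelled set $\M_3$.

For a non-halting $w$, the uniqueness of the matching tuple shows that $\Dec(\widehat\gamma(\theta_w))$ is $24^{-12}$ times the 3-profile of a labelled version of $\widehat K_w$. In this version the old nodes have their original labels. The roots have label $\circ$, since each is linked to at least eight roots. The constraints ignore nodes with label $\circ$ and are preserved by halving the weights. Hence
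\[
Q_\theta\bigl(\Dec(\widehat\gamma(\theta))\bigr)=0,\qquad T\bigl(\Dec(\widehat\gamma(\theta))\bigr)=24^{-12}\lambda^2/4
\]
whenever $\theta=\theta_w$ for a non-halting $w$. These are polynomial equations with infinitely many solutions, so they hold for all $\theta$.

Finally, let $w$ be any input with $\widehat\gamma(\theta_w)\in\M_k$. Then $\Dec(\widehat\gamma(\theta_w))$ is a positive multiple of a labelled profile with $Q_{\theta_w}=0$ and $T>0$. By Lemma~\ref{lem:sound}, $w$ does not halt. Completeness follows from Proposition~\ref{prop:upper}.
\end{proof}

\end{document}
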